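# Throughput Optimal Switching in the Mean-Field Model of Multi-channel WLANs: All Windows and Biased Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Liu proved that spreading every node evenly over identical channels is throughput optimal among unbiased policies, in a large-window linearization of their mean-field model of 802.11 DCF. We study the same model without linearizing it, and show that each utilization factor is a power series with nonnegative coefficients in the per-channel rates. For identical channels and every backoff window $W\ge2$, it follows that even spreading is the unique throughput optimal policy among all packet assignments in which the nodes rank the channels alike. Among unrestricted assignments, an optimal one exists if and only if there are no more nodes than channels. We also find the exact fraction of the stabilizable region that even spreading guarantees over all numbers of nodes and channels. For asymmetric channels with $W\ge2m+3$, where $m$ is the maximum backoff stage, the best unbiased assignment is a water-filling rule. Finally, deciding whether given rates can be stabilized is NP-hard, but has a fully polynomial approximation scheme when the channels are fixed.**

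## I. Introduction

A node in a multi-channel WLAN can choose a channel for each packet, and its choices determine the contention that other nodes face. A natural measure of a switching policy is its stability region, the set of arrival rates that it sustains. A policy is throughput optimal in a class if its region contains that of every other member.

Wang and Liu [1] described this region by a nonlinear mean-field system. Their main result [1, Theorem 3] concerns a linear approximation of that system for large backoff windows, with identical channels and equal success and collision times. It states that the solution is unique, and that the *equi-occupancy* policy, which uses all channels equally, is throughput optimal among *unbiased* policies, under which all nodes use the channels in the same proportions. They left asymmetric channels and biased policies open.

The approximation discards exponential backoff and keeps collisions only to first order. It also treats the mean slot length as independent of whether a node is backlogged. In this paper we keep all of these effects. Our contributions, all within the mean-field model, are the following.

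- We solve the nonlinear system for every policy and give an explicit window size above which a stable solution is the only solution. The threshold is sharp when windows do not expand (Theorem 1).
- For identical channels, we prove that equi-occupancy is optimal for every window, within a class much larger than the unbiased one. We also determine when an optimal policy exists without any class restriction (Theorem 2).
- For identical channels, we find the exact worst-case loss of equi-occupancy against biased policies that know the arrival rates (Theorem 3).
- For asymmetric channels with $W\ge 2m+3$, we identify the best unbiased policy (Theorem 4). For any fixed channels we give an approximation scheme over all policies, and we show that the exact problem is NP-hard (Theorem 5).

The model rests on Bianchi's decoupling approximation [2]; see [3] for an asymptotic justification in the case of Aloha. Our change of variables comes from work on the single-channel rate region [4], [5], and the boundary condition in Lemma 1 appears in [5]. The polynomial root test is the DCF analogue of the Aloha test of Xie, Walsh and Weber [6]. Multi-channel random access has also been studied at the flow level [7], as a game [8], and by learning methods [9]. We know of no earlier work that removes the restrictions of [1, Theorem 3]. The main new tool is Lemma 2, which allows the use of Jensen's inequality in [1] to be replaced by a term-by-term comparison.

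Section II gives the model and Section III analyzes one channel. Section IV treats the multi-channel system. Section V turns to asymmetric channels and the computation of policies.

## II. System Model and Preliminaries

There are $N\ge2$ nodes and $K\ge2$ channels. Node $i$ receives $\lambda_i\ge0$ packets per second. In each channel, an idle slot, a success and a collision last $\sigma$, $T_s$ and $T_c$. The initial window is $W$ and the maximum backoff stage is $m$. We assume throughout:

- **(A1)** In each channel, $0<\sigma\le\min\{T_s,T_c\}$, and $W\ge2$ and $m\ge0$ are integers.
- **(A2)** A *policy* is a stochastic matrix $q=(q_{ik})$. Node $i$ sends a fraction $q_{ik}$ of its packets in channel $k$, and does not switch while serving a packet.

Channel parameters may depend on $k$, and we omit that index where possible. Channels are *symmetric* if their parameters agree. We write $|x|$ for the $\ell_1$ norm, $\mathbf 1_n$ for the all-ones vector, and $x_{-i}$ for $x$ with entry $i$ set to zero.

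Suppose the nodes attempt in a channel with probabilities $\tau\in[0,1)^N$. Let
$$S(\tau)=\sigma P_{\rm idle}+T_sP_{\rm succ}+T_cP_{\rm coll}$$
be the mean slot length under independent attempts. The collision probability and mean service time of node $i$ are, by [1],
$$p_i=1-\prod_{j\ne i}(1-\tau_j),\qquad X_i=\frac{B(p_i)S(\tau_{-i})+p_iT_c}{1-p_i}+T_s .$$
Here $1+B(p)$ is the average backoff length:
$$B(p)=\frac{W-1}{2}+\frac W4\sum_{j=1}^m(2p)^j .$$
Adding the channel index and writing $\bar X_i=\sum_kq_{ik}X_{ik}$, the mean-field system is
$$\Sigma^q:\quad\begin{cases}\rho_i=\min\{\lambda_i\bar X_i,\,1\}&\text{(a)}\\[3pt] \tau_{ik}(1-p_{ik})/S_k=q_{ik}\,\rho_i/\bar X_i&\text{(b)}\end{cases}$$
Equation (b) equates the rate of successes in channel $k$ with the rate of packets carried there. Appendix A shows that $\Sigma^q$ is the system of [1, Theorem 2], closed by the relations in Appendices B–D of that paper.

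*Definition 1:* A solution is *stable* if $\rho_i<1$ for all $i$. The *stability region* $\Lambda^q$ is the set of $\lambda$ for which a stable solution exists. The *stabilizable region* is $\Lambda^*=\bigcup_q\Lambda^q$.

*Definition 2:* A policy is *unbiased* if its rows are equal. It is *concordant* if the channels can be ordered so that every row is nonincreasing. The *equi-occupancy* policy $q^{\rm eq}$ has all entries $1/K$, and its region is $\Lambda^{\rm eq}$.

*Remark 1:* Unbiased policies are concordant. They form a set of dimension $K-1$, whereas concordant policies form a set of full dimension $N(K-1)$.

We describe policies by packet assignment, while [1, Definition 5] uses slot occupancy. The linearization in [1] identifies the two. Appendix A shows that in the nonlinear system with symmetric channels and large $W$, unbiased occupancy implies concordance. The large-window statement is therefore covered under either convention.

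## III. Single Channel Analysis

### A. Reduction to one equation

Put $z_j=\tau_j/(1-\tau_j)$, let $e_r$ be the elementary symmetric polynomials, and define
$$\Phi(z)=\sigma+T_se_1(z)+T_c\sum_{r\ge2}e_r(z),\qquad u_i=\prod_{j\ne i}(1+z_j).$$
Then $S=P_{\rm idle}\Phi(z)$ and $p_i=1-1/u_i$. The left side of (b) becomes $z_i/\Phi(z)$, and
$$X_i(z)=B(p_i)\Phi(z_{-i})+T_s+T_c(u_i-1).\tag{1}$$
So $X_i$ is nondecreasing in $z$, and $X_i\ge X_0:=T_s+(W-1)\sigma/2$.

Since $\Phi(z)=\Phi(z_{-i})+z_i\,(T_s+T_c(u_i-1))$, we have
$$1-\frac{z_iX_i(z)}{\Phi(z)}=\frac{\Phi(z_{-i})}{\Phi(z)}\bigl(1-z_iB(p_i)\bigr).\tag{2}$$
In particular, $z_iX_i(z)/\Phi(z)\le1$ implies $z_i\le\zeta:=2/(W-1)$.

For a rate vector $x\ge0$, let $D(x)$ be the least positive root $d$ of $\Phi(dx)=d$, or $\infty$ if there is none. Let $\mathcal D=\{x:D(x)<\infty\}$. Define
$$F_i(x)=x_iX_i\bigl(D(x)x\bigr)\quad\text{for }x\in\mathcal D,$$
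and $F_i(x)=\infty$ otherwise. Finally, put $\Psi(z)=T_c\sum_{r\ge2}(r-1)e_r(z)$.

*Lemma 1:* (i) If $\Phi(dx)\le d$, then $D(x)\le d$. Hence $D$ and $F_i$ are nondecreasing.

(ii) If $x=z/\Phi(z)$, then $D(x)\le\Phi(z)$, with equality if and only if $\Psi(z)\le\sigma$.

*Proof:* The function $G(d)=\Phi(dx)-d$ is convex with $G(0)>0$. Part (i) follows from the intermediate value theorem. In (ii), $d=\Phi(z)$ is a root of $G$. It is the least root exactly when $G'(d)\le0$, and $dG'(d)=\Psi(z)-\sigma$. ∎

By (A1) and part (ii), $z=D(x)x$ always satisfies
$$e_2(z)\le1.\tag{3}$$

### B. Positivity of the expansion

Call a function *positive* on a set if it is the sum there of a power series in $x$ with nonnegative coefficients. The difficulty in (1) is that $p_i$ is concave in each $z_j$. This concavity disappears when $p_i$ is expressed in terms of the rates.

*Lemma 2:* $D$ is positive on $\mathbb R_+^N$, its series diverging exactly outside $\mathcal D$. With $z=D(x)x$, the functions $p_i$ and $F_i$ are positive on $\mathcal D$.

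*Proof:* Set $D_0=0$ and $D_{n+1}(x)=\Phi(D_n(x)x)$. By induction, the $D_n$ are polynomials whose coefficients are nonnegative and nondecreasing in $n$, and $D_n(x)\le D(x)$. A finite limit of $D_n(x)$ is a root, so $D_n(x)\uparrow D(x)$. The coefficients have finite limits because $\mathcal D$ contains a strictly positive vector. Monotone convergence gives the claim for $D$.

Now work on $\mathcal D$. Let $P$ be a polynomial with nonnegative coefficients and no constant term. Then $P(z)/D$ is positive, because a monomial $z^n$ contributes $x^nD^{|n|-1}$.

One such polynomial is $u_i-1$. Another is $\Phi(z)-\sigma u_i$, because $\sigma\le\min\{T_s,T_c\}$. Since $\Phi(z)=D$, the function
$$Y_i=\frac{\Phi(z)-\sigma u_i}{D}=1-\frac{\sigma u_i}{D}$$
is positive and less than $1$. Therefore
$$p_i=\frac{u_i-1}{D}\cdot\frac{D}{u_i}=\frac{u_i-1}{D}\cdot\sigma\sum_{n\ge0}Y_i^{\,n}$$
is positive. The polynomial $B$ has nonnegative coefficients, so (1) shows that $F_i$ is positive. ∎

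## IV. Multi-channel Analysis

### A. The stability region and uniqueness

Write $x^{(k)}=(\lambda_jq_{jk})_j$ for the rates offered to channel $k$, and put
$$R_i^q(\lambda)=\sum_kF_i^{(k)}\bigl(x^{(k)}\bigr).$$

*Theorem 1:* For arbitrary channels and any policy,
$$\Lambda^q=\{\lambda:R_i^q(\lambda)<1\text{ for all }i\}.$$
Suppose that every channel satisfies
$$T_c\sum_{r=2}^N(r-1)\binom Nr\Bigl(\frac2{W-1}\Bigr)^r\le\sigma.\tag{4}$$
Then for each $\lambda\in\Lambda^q$ the system $\Sigma^q$ has exactly one solution, counting solutions with saturated nodes. If a channel with $m=0$ violates (4), then some $q$ and $\lambda$ have two stable solutions.

*Proof:* Take any solution, and let $\kappa_i=\rho_i/\bar X_i\le\lambda_i$ and $y^{(k)}=(\kappa_jq_{jk})_j$. Equation (b) says $y^{(k)}=z^{(k)}/\Phi(z^{(k)})$. By Lemma 1, $D(y^{(k)})y^{(k)}\le z^{(k)}$, so
$$R_i^q(\kappa)\le\sum_ky_i^{(k)}X_{ik}=\rho_i.\tag{5}$$
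In a stable solution $\kappa=\lambda$, so $R^q_i(\lambda)<1$.

Conversely, if all $R^q_i(\lambda)<1$, then $z^{(k)}=D(x^{(k)})x^{(k)}$ is a stable solution with $\rho_i=R_i^q(\lambda)$. We call it the *least solution*.

Now assume (4) and $\lambda\in\Lambda^q$, and take any solution. Each summand in (5) is at most $1$, so (2) gives $z^{(k)}\le\zeta\mathbf 1_N$. Condition (4) says $\Psi(\zeta\mathbf 1_N)\le\sigma$. By Lemma 1(ii), $z^{(k)}=D(y^{(k)})y^{(k)}$. Thus $\rho_i=R^q_i(\kappa)\le R^q_i(\lambda)<1$. Hence $\kappa=\lambda$, and the solution is the least one.

For the last claim, choose $t<\zeta$ with $\Psi(t\mathbf 1_N)>\sigma$. Put $z=t\mathbf 1_N$ and $\lambda=z/\Phi(z)$, and send all packets to the violating channel. Since $B=1/\zeta$, (2) shows that $z$ is a stable solution. By Lemma 1(ii) it is not the least one. ∎

Since $\sum_{r\ge2}(r-1)/r!=1$, condition (4) holds whenever $W\ge1+2N\sqrt{T_c/\sigma}$. None of the remaining theorems assumes (4).

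### B. Throughput optimality for every window

The following is our main result.

*Theorem 2:* Let the channels be symmetric, with any parameters satisfying (A1).

(i) Every concordant policy $q$ satisfies $R_i^{\rm eq}(\lambda)\le R_i^q(\lambda)$ for all $i$ and $\lambda$. Hence $\Lambda^q\subseteq\Lambda^{\rm eq}$. The inclusion is strict unless $q=q^{\rm eq}$.

(ii) If $N>K$, no policy $q\ne q^{\rm eq}$, concordant or not, has $\Lambda^q\supseteq\Lambda^{\rm eq}$.

(iii) A policy with $\Lambda^q=\Lambda^*$ exists if and only if $N\le K$.

*Proof:* We prove the inequality in (i) here and the rest in Appendix B.

Order the channels so that every row of $q$ is nonincreasing. Chebyshev's sum inequality [10] says that the average of a product of two nonincreasing sequences is at least the product of their averages. Products of nonnegative nonincreasing sequences are nonincreasing. So for every exponent vector $n$, repeated application gives
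$$\frac1K\sum_k\prod_j\bigl(x^{(k)}_j\bigr)^{n_j}\ \ge\ \prod_j\Bigl(\frac{\lambda_j}K\Bigr)^{n_j}.\tag{6}$$
We may assume that $R_i^q(\lambda)$ is finite, so that every $x^{(k)}$ lies in $\mathcal D$. Summing (6) against the coefficients of $D$ shows that $\lambda/K\in\mathcal D$. Summing it against the coefficients of $F_i$ then gives
$$R_i^{\rm eq}(\lambda)=KF_i(\lambda/K)\le\sum_kF_i(x^{(k)})=R_i^q(\lambda).\qquad∎$$

Part (i) gives more than an inclusion of regions. In the least solution, equi-occupancy minimizes the mean service time of every active node at once. It also shows that a policy can gain on equi-occupancy only if some two nodes have opposite preferences between two channels.

### C. The price of ignoring the arrival rates

For $N>K$ no single policy attains $\Lambda^*$, so we ask what fraction of $\Lambda^*$ equi-occupancy guarantees. The answer involves only single-channel quantities.

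Let $C$ be the supremum of $|x|$ over all finite populations and all $x$ with $F_i(x)<1$ for every $i$. This is the largest total rate that one channel can carry. Since $|x|=e_1(z)/\Phi(z)$, we have $C\le1/T_s$. Next put
$$\phi(Z)=\sigma+T_sZ+T_c(e^Z-1-Z),\qquad L^*=\max_{Z\ge0}\frac Z{\phi(Z)}.$$
For $0\le L\le L^*$, let $Z$ be the least nonnegative root of $Z=L\phi(Z)$, and set
$$X_\infty(L)=B(1-e^{-Z})\,\phi(Z)+\phi'(Z).$$
This function is continuous and increasing on $[0,L^*]$, with $X_\infty(0)=X_0$. Set $X_\infty(L)=\infty$ for $L>L^*$.

*Theorem 3:* Let the channels be symmetric, and put
$$\gamma=\max\{t\ge0:\ tX_\infty(tC)\le X_0\}.$$
Then $\gamma\Lambda^*\subseteq\Lambda^{\rm eq}$ for all $N$ and $K$. For each choice of channel parameters, no larger constant has this property.

*Proof:* See Appendix C. ∎

For example, the parameters of [1, Table I] are $W=32$, $m=5$, $\sigma=20\,\mu$s, $T_s\approx1548\,\mu$s and $T_c\approx1334\,\mu$s. At $Z=0.03$ we have $Z/\phi(Z)>0.69/T_s$, so $X_\infty(0.69\,C)<2670\,\mu$s. Since $X_0\approx1858\,\mu$s, this gives $\gamma\ge0.69$.

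## V. Asymmetric Channels and Rate-Aware Policies

### A. The best unbiased policy

Suppose $\lambda_1\ge\lambda_j$ for all $j$, and at least two rates are positive. Define
$$\varphi_k(t)=F_1^{(k)}(t\lambda),\qquad t_k=\max_{s>0}\frac{s}{\Phi^{(k)}(s\lambda)} .$$
The function $\varphi_k$ is finite exactly on $[0,t_k]$.

*Theorem 4:* Assume $W\ge2m+3$ in every channel. The unbiased policy with row $(q_k)$ stabilizes $\lambda$ if and only if $\sum_k\varphi_k(q_k)<1$.

If $\sum_kt_k>1$, this sum has a unique minimizer. It is given, for a level $\nu$ chosen so that $\sum_kq_k=1$, by
$$q_k=0\ \text{ if }\lambda_1X_0^{(k)}\ge\nu,\qquad \varphi_k'(q_k)=\nu\ \text{ otherwise}.$$
If $\sum_kt_k\le1$, the only possible stabilizing row is $q_k=t_k$.

*Proof:* See Appendix D. ∎

The hypothesis holds for the standard pairs $(W,m)=(32,5)$ and $(16,6)$.

*Remark 2:* It was asked in [1, Section VI-C] whether assignment in exact proportion to bandwidth is optimal. In this model it is not, as soon as the $X_0^{(k)}$ differ. Let one node be active, with rate slightly below $1/\min_kX_0^{(k)}$. Using only the fastest channel stabilizes it, whereas a fixed positive share on a slower channel does not.

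### B. Optimizing over all policies

*Theorem 5:* Fix $K$ and rational channel parameters, and let the input be a rational vector $\lambda$ of any length $N$.

(i) For arbitrary channels, there is an algorithm, polynomial in the input size and $1/\epsilon$, that either returns a policy $q$ with $\lambda/(1+\epsilon)\in\Lambda^q$ or correctly reports that $\lambda\notin\Lambda^*$.

(ii) For two symmetric channels with any fixed parameters, deciding whether $\lambda\in\Lambda^*$ is NP-hard.

*Proof:* See Appendix E. ∎

## VI. Conclusion

In the mean-field model with symmetric channels, the optimality of equi-occupancy needs neither large windows nor identical behavior of the nodes. A common ranking of the channels suffices. We also determined its worst-case loss against unrestricted policies, and showed how to choose policies for asymmetric channels. Two questions remain: the best constant in Theorem 3 for a given $K$, and whether Theorem 2 holds for the underlying queueing process without decoupling.

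## Appendix A: Relation to the Equations of [1]

**Equivalence.** A node with $\lambda_i=0$ never attempts in either system. Fix a node with $\lambda_i>0$ and drop its index. The system in [1] has three further unknowns for each channel:

- $\hat\rho_k$, the probability of being backlogged at a slot boundary;
- $\hat q_k$, the probability of being present in a slot of channel $k$;
- $o_k$, the occupancy distribution, counted in the node's own slots.

Our $q_k$ is the packet assignment $\tilde q^{(k)}$ of [1]. Put $\overline W_k=1+B(p_k)$ and
$$S_k^0=S(\tau^{(k)}_{-i}),\qquad S_k^t=(1-p_k)T_s+p_kT_c,$$
$$S_k^1=\frac{B(p_k)S_k^0+S_k^t}{\overline W_k},\qquad S_k^+=\hat\rho_kS_k^1+(1-\hat\rho_k)S_k^0 .$$
Let $M=\sum_ko_kS_k^+$. Note that $X_k=\overline W_kS_k^1/(1-p_k)$ and $S_k=(1-\tau_k)S_k^0+\tau_kS_k^t$.

Besides (a) and the formula for $p_k$, the equations of [1] are
$$\tau_k=\hat q_k\hat\rho_k/\overline W_k,\tag{7}$$
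$$\hat\rho_kS_k^1=\rho S_k^+,\tag{8}$$
$$\hat q_k\,(o_kS_k^0+M-o_kS_k^+)=o_kS_k^0,\tag{9}$$
$$o_k\hat\rho_k(1-p_k)/\overline W_k=c\,q_k,\tag{10}$$
where $c$ normalizes $o$. Equation (7) is from [1, Theorem 2]. Equation (8) is the closure adopted in [1, Appendix C], applied in each channel. Equations (9) and (10) are from [1, Appendix D].

Given $(\tau,\rho)$, equations (8), (10) and (7) determine $\hat\rho$, $o$ and $\hat q$ in turn. By (10) and (8),
$$c\bar X=\sum_ko_k\hat\rho_kS_k^1=\rho M.$$
Substituting this, (7) and (10) into (b) turns (b) into $\hat q_kM=o_kS_k$. By (7) we also have $S_k=\hat q_kS_k^++(1-\hat q_k)S_k^0$, so this equation is exactly (9). Hence the two systems have the same solutions.

For symmetric channels, the least solution under $q^{\rm eq}$ is the same in each channel, so it has $o_k=1/K$.

**Unbiased occupancy.** Fix $N,m,\sigma,T_s,T_c$ and symmetric channels. Consider a stable solution in which all active nodes have the same occupancy $(o_k)$. We claim that their rows of $q$ are concordant once $W$ is large.

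By (8) and (10), row $i$ is proportional to $o_kw_i(z^{(k)})$, where
$$w_i=\frac{(1-p_i)S^0}{(1+B(p_i))\,(\rho_iS^0+(1-\rho_i)S^1)} .$$
Near $z=0$, the function $\log w_i$ is Lipschitz, uniformly in $W$ and $\rho_i$. By the inverse function theorem, $z$ is there a Lipschitz function of $x=z/\Phi(z)$. Stability gives $z^{(k)}\le\zeta\mathbf 1_N$ and $|\lambda|\le N/X_0=O(1/W)$.

Take channels with $o_k\ge o_l>0$, and let $\delta=\max_j|\log(q_{jk}/q_{jl})|$ over the active nodes. Then $|x^{(k)}-x^{(l)}|\le|\lambda|\delta$. For large $W$ it follows that
$$\bigl|\log(q_{ik}/q_{il})-\log(o_k/o_l)\bigr|\le\delta/2$$
for every active $i$. Thus $\delta\le2\log(o_k/o_l)$, and so $q_{ik}\ge q_{il}$. Channels with $o_l=0$ receive no packets. This proves the claim, and Theorem 2(i) gives $\lambda\in\Lambda^{\rm eq}$.

## Appendix B: Completion of the Proof of Theorem 2

Let $h(t)=t/(X_0-T_st)$, which is increasing and strictly convex on $[0,1]$. For $i\ne j$, put $J_{ij}(q)=\sum_kq_{jk}h(q_{ik})$.

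*Lemma 3:* If $J_{ij}(q)>J_{ij}(q')$, then $\Lambda^{q'}\not\subseteq\Lambda^q$.

*Proof:* Suppose a channel carries only $x_i=t$ and $x_j=s$, with $t$ in a compact subset of $[0,1/T_s)$. The equation for $D$ is
$$D=\sigma+T_s(t+s)D+T_c\,tsD^2,$$
so $D=\sigma/(1-T_st)+O(s)$ as $s\to0$. By (1),
$$F_i=tX_0+\frac{c\,st}{1-T_st}+O(s^2),\qquad c=\sigma\bigl(\sigma B'(0)+T_sB(0)+T_c\bigr)>0 .$$
Choose $\mu$ strictly between the two values of $J_{ij}$. Let $\lambda_i=(1-\epsilon c\mu)/X_0$ and $\lambda_j=\epsilon$, with all other rates zero. Under either policy,
$$R_i=1+\epsilon c\,(J_{ij}-\mu)+O(\epsilon^2),\qquad R_j=O(\epsilon).$$
For small $\epsilon$, Theorem 1 gives $\lambda\in\Lambda^{q'}\setminus\Lambda^q$. ∎

Call two distinct rows $q_i,q_j$ a *bad pair* if $\langle q_i,q_j\rangle\ge1/K$ and they are not both uniform. For such a pair, Jensen's inequality gives
$$J_{ij}(q)\ge h(1/K)=J_{ij}(q^{\rm eq}),$$
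with equality only if $q_{ik}=1/K$ whenever $q_{jk}>0$. The same holds with $i$ and $j$ exchanged. Equality in both cases would make both rows uniform. By Lemma 3, a bad pair therefore implies $\Lambda^{\rm eq}\not\subseteq\Lambda^q$.

*Strictness in (i).* If $q\ne q^{\rm eq}$ is concordant, a nonuniform row and any other row form a bad pair, by Chebyshev's inequality.

*Part (ii).* Let $q\ne q^{\rm eq}$ and $N>K$. If some row is uniform, it forms a bad pair with a nonuniform row. Otherwise, suppose there is no bad pair. Then the vectors $v_i=q_i-\mathbf 1_K/K$ have pairwise negative inner products, and they lie in a space of dimension $K-1$.

We recall the standard argument that this is impossible. A linear relation among $v_1,\dots,v_K$ can be written as
$$w=\sum_{i\in P}c_iv_i=\sum_{j\in Q}c_jv_j,$$
with positive coefficients, disjoint $P$ and $Q$, and $P$ nonempty. Then $\langle w,w\rangle\le0$, so $w=0$. But $\langle w,v_{K+1}\rangle<0$, a contradiction.

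*Part (iii).* Every policy has $R_i\ge\lambda_iX_0$. If $N\le K$, giving each node its own channel yields the region $[0,1/X_0)^N$, which is therefore $\Lambda^*$.

If $N>K$, part (ii) leaves $q^{\rm eq}$ as the only candidate. A policy that keeps nodes 1 and 2 in different channels has $J_{12}=0<h(1/K)$. By Lemma 3, its region is not contained in $\Lambda^{\rm eq}$. ∎

## Appendix C: Proof of Theorem 3

Since $e_r(z)\le|z|^r/r!$, we have $\Phi(z)\le\phi(|z|)$ and $u_i\le e^{|z|}$. Suppose $|x|\le L\le L^*$, and let $Z$ be the least root of $Z=L\phi(Z)$. Lemma 1(i) with $d=\phi(Z)$ gives $|D(x)x|\le Z$. By (1),
$$F_i(x)\le x_iX_\infty(L).$$

Let $\lambda\in\Lambda^*$. Then $\lambda_iX_0<1$. Also each channel carries at most $C$, so $|\lambda|\le KC$. Hence
$$R_i^{\rm eq}(\gamma\lambda)=KF_i(\gamma\lambda/K)\le\gamma\lambda_iX_\infty(\gamma C)\le\lambda_iX_0<1 .$$

For sharpness, let $t>\gamma$. Choose $a<1/X_0$ and a nonzero vector $x$ that is stable in one channel, such that $L=t|x|$ satisfies $taX_\infty(L)>1$. This is possible by continuity if $tC\le L^*$, and by taking $L>L^*$ otherwise.

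Let $\lambda$ consist of a first node of rate $a$ and $K-1$ copies of $x$. Giving each of these $K$ groups its own channel shows that $\lambda\in\Lambda^*$.

Suppose $t\lambda\in\Lambda^{\rm eq}$ for all $K$, and put $y=t\lambda/K$. As $K\to\infty$, we have $|y|\to L$ and $\max_jy_j\to0$, so $e_2(y)\to L^2/2$. By (3), $D(y)$ is bounded. Pass to a subsequence along which $D(y)\to d$.

Then $\prod_j(1+D(y)y_j)\to e^{dL}$, so $d=\phi(dL)$. Thus $dL$ is a root of $Z=L\phi(Z)$. In particular $L\le L^*$, and $dL$ is at least the least root. By (1),
$$\lim R_1^{\rm eq}(t\lambda)\ge taX_\infty(L)>1,$$
a contradiction. ∎

## Appendix D: Proof of Theorem 4

**The busiest node is the bottleneck.** We first show that
$$(1-p)B'(p)\le(m+1)B(p)\quad\text{on }[0,1].$$
For $p\ge1/2$, we have $(1-p)B'\le pB'\le mB$. For $p\le1/2$, Chebyshev's inequality for oppositely ordered sequences gives
$$B'(p)=\frac W2\sum_{j=1}^mj(2p)^{j-1}\le(m+1)\frac W4\sum_{j=0}^{m-1}(2p)^j\le(m+1)B(p).$$

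Now suppose $x_1$ is the largest entry of $x$ and $F_1(x)<1$. Put $z=D(x)x$, $U=\prod_j(1+z_j)$ and $p(v)=1-(1+v)/U$. Then $p_j=p(z_j)$, and $z_j\le z_1\le\zeta$. For $0\le v\le z_1$ we have $1/U\le1-p(v)$, so
$$\frac d{dv}\bigl[vB(p(v))\bigr]=B-\frac{vB'}U\ge B\,\bigl(1-\zeta(m+1)\bigr)\ge0 .$$
The last step uses $W\ge2m+3$. Hence $z_jB(p_j)\le z_1B(p_1)<1$. Also $\Phi(z_{-j})\ge\Phi(z_{-1})$. By (2), $F_j(x)\le F_1(x)$.

Applying this in each channel, with Theorem 1, proves the stability criterion.

**Minimization.** By Lemma 2, $\varphi_k$ is a power series with nonnegative coefficients on $[0,t_k]$, and $\varphi_k'(0)=\lambda_1X_0^{(k)}$. It is strictly convex, because a second active node makes $\varphi_k(t)/t$ strictly increasing.

The function $s(t)=tD(t\lambda)$ inverts $s\mapsto s/\Phi(s\lambda)$ up to its maximum, where the derivative vanishes. So $s'(t)\to\infty$ as $t\uparrow t_k$. By (1), $X_1(s\lambda)$ has derivative at least $T_c\sum_{j\ne1}\lambda_j>0$ in $s$. Hence $\varphi_k'(t)\to\infty$ as well.

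The stated $q_k$ therefore grows continuously from $0$ toward $t_k$ as $\nu$ increases. If $\sum_kt_k>1$, some $\nu$ gives total $1$. That row satisfies the Karush–Kuhn–Tucker conditions of a strictly convex program, so it is the unique minimizer. The last assertion holds because stability requires $q_k\le t_k$. ∎

## Appendix E: Proof of Theorem 5

Implied constants depend only on $K$ and the channel parameters.

### Part (i)

We use rounding and dynamic programming, as is standard in scheduling [11]. Assume $\epsilon\le1$.

Put $A=|z|$ and $V=\sum_j\log(1+z_j)$. Then
$$\Phi(z)=\hat\Phi(A,V),\qquad X_i(z)=\hat X\bigl(A-z_i,\,V-\log(1+z_i)\bigr),$$
where
$$\hat\Phi(A,V)=\sigma+T_sA+T_c(e^V-1-A),$$
$$\hat X(A,V)=B(1-e^{-V})\hat\Phi(A,V)+T_s+T_c(e^V-1).$$
Both functions are Lipschitz on bounded sets.

If $|\lambda|>\sum_k1/T_s^{(k)}$, report that $\lambda\notin\Lambda^*$. In a stable least solution, $z_j\le2$ and (3) give $|z|^2\le2|z|+2$. So $|z|\le3$ and $\sigma\le D\le\phi(3)$.

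Let $M=\lceil c/\epsilon\rceil$ for a large constant $c$. A *candidate* consists of a policy $q$ and numbers $d_k\in[\sigma^{(k)},\phi^{(k)}(3)+1]$, with all entries multiples of $1/M$. Put $z_{ik}=d_k\lambda_iq_{ik}$. Round $z_{ik}$ and $\log(1+z_{ik})$ by a fixed rule to multiples $a_{ik}$ and $v_{ik}$ of $1/(MN)$, with error at most $1/(MN)$. Let $A_k$ and $V_k$ be their sums over $i$.

The candidate *passes* if, for all $k$ and $i$,
$$\hat\Phi^{(k)}(A_k,V_k)\le(1+\epsilon/4)\,d_k,$$
$$\lambda_i\sum_kq_{ik}\hat X^{(k)}(A_k-a_{ik},V_k-v_{ik})\le1+\epsilon/4,$$
where the left sides are evaluated to accuracy $1/M$. These left sides differ by $O(1/M)$ from $\Phi^{(k)}(z^{(k)})$ and $\lambda_i\sum_kq_{ik}X_i^{(k)}(z^{(k)})$.

If $\lambda\in\Lambda^*$, round a stabilizing policy and its values $D(x^{(k)})$ to a candidate. Since $|\lambda|=O(1)$, each $z^{(k)}$ moves by $O(1/M)$ in $\ell_1$. So this candidate passes.

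Conversely, a passing candidate satisfies the unrounded inequalities with $1+\epsilon/2$. Apply Lemma 1(i) to the rates $\lambda/(1+\epsilon)$, with $d=(1+\epsilon)d_k$. This gives
$$R_i^q\Bigl(\frac\lambda{1+\epsilon}\Bigr)\le\frac{1+\epsilon/2}{1+\epsilon}<1 .$$

To find a passing candidate, enumerate the $O(M^K(MN)^{2K})$ values of $(d_k,A_k,V_k)_k$. Given these, the test for node $i$ involves only its own row, which has at most $(M+1)^K$ values. A dynamic program over the nodes, storing the $O((MN)^{2K})$ possible partial sums, decides whether admissible rows can produce the prescribed totals. The running time is polynomial.

### Part (ii)

We reduce from equal-cardinality PARTITION [12], which is NP-complete in the following form. Given integers $b_1,\dots,b_{2n}$ with sum zero, decide whether some $n$ of them sum to zero. We may assume that $n$ is large and that $b=\max_i|b_i|\ge1$.

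Put $\eta=1/(n^3b^2)$, $\alpha=\eta b$ and
$$\ell_n=\max_{s>0}\frac{s}{\Phi(s\mathbf 1_n)}\in\Bigl[\frac{L^*}n,\frac1{nT_s}\Bigr].$$
The maximizer solves $\Psi(s\mathbf 1_n)=\sigma$. Bisection therefore finds a rational $\ell\in[(1-\alpha^2)\ell_n,\ell_n]$ in polynomial time. Set $\lambda_i=\ell(1+\eta b_i)$.

Suppose $y\in[0,2]^{2n}$, $|y|\ge n/2$ and $\ell y\in\mathcal D$. Then $e_2(y)=\Omega(n^2)$, so $D\ge\sigma$ and (3) give
$$s:=\ell D(\ell y)=\Theta(1/n).\tag{11}$$
In particular, $F_i(\ell y)=O(1/n)$.

**A partition gives stability.** Assign each half to its own channel. Each channel then has $n$ rates $x$ with sum $n\ell$. Maclaurin's inequality [10] gives $e_r(x)\le e_r(\ell\mathbf 1_n)$, so $\Phi(dx)\le\Phi(d\ell_n\mathbf 1_n)$ for all $d$. By the definition of $\ell_n$ and Lemma 1(i), $x\in\mathcal D$. All utilizations are $O(1/n)$, so $\lambda\in\Lambda^*$.

**Stability gives a partition.** Write $\lambda=\ell(y+y')$ with $\ell y,\ell y'\in\mathcal D$. Let $|y|=n+\Delta$ and $|y'|=n-\Delta$, with $\Delta\ge0$. With $s$ as in (11),
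$$\Phi(sy)=s/\ell\le(\ell_n/\ell)\,\Phi(s\mathbf 1_n)\le\Phi(s\mathbf 1_n)+O(\alpha^2).$$
Let $g(t)=\log(1+st)-t\log(1+s)$. Then
$$\prod_j(1+sy_j)=(1+s)^n\exp\Bigl(\Delta\log(1+s)+\sum_jg(y_j)\Bigr).$$
Using $e^v\ge1+v$ and $(1+s)^n=\Theta(1)$, we obtain
$$\beta\Delta+\sum_jg(y_j)\le O(\alpha^2),\qquad \beta=\log(1+s)+\frac{(T_s-T_c)s}{T_c(1+s)^n}.\tag{12}$$
Here $\beta=\Theta(1/n)$, because $(1+s)^n\log(1+s)\ge s$.

We have $g(0)=g(1)=0$ and $-g''=\Theta(n^{-2})$ on $[0,2]$. So $g(t)=\Theta(n^{-2})\,t(1-t)$ there. Since $y_j\le1+\alpha$, the negative terms in (12) total $O(\alpha/n)$ in absolute value. Hence
$$\Delta=O(\alpha),\qquad\sum_jy_j|1-y_j|=O(n\alpha).$$
As $n\alpha\le n^{-2}$, the vector $y$ is within $\ell_1$ distance $O(n\alpha)$ of the indicator of a set $I$ with $|I|=n$. Consequently $y'$ is within $O(n\alpha)$ of the indicator of the complement.

Let $\mu=\sum_{j\notin I}y_j$ and $\mu'=\sum_{j\in I}y'_j$. Expanding $g$ at $0$ and $1$ gives
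$$\sum_jg(y_j)=g'(1)(\Delta-\mu)+g'(0)\mu+O(\alpha^2).$$
Both $g'(0)$ and $-g'(1)$ are $\Theta(n^{-2})$. So (12) yields, for a constant $c>0$,
$$\Delta+c\mu/n\le O(n\alpha^2).$$
The same argument applies to $y'$, since $|y'|\ge n/2$, and gives
$$-\Delta+c\mu'/n\le O(n\alpha^2).$$
Thus $\Delta$, $\mu$ and $\mu'$ are all $O(n^2\alpha^2)=O(\eta/n)$. Finally,
$$\eta\sum_{j\in I}b_j=\Delta-\mu+\mu'=O(\eta/n).$$
For large $n$, the integer $\sum_{j\in I}b_j$ must be zero. ∎
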